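\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\pf}{\noindent\textit{Proof:} }

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Relative Law of Large Numbers for Prototype Based Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the ratio of empirical to actual clustering risk tends to one uniformly over \emph{all} codebooks, with no restriction on the position of the prototypes. For losses of Vapnik--Chervonenkis type we characterise when this holds for all distributions under a moment condition. The answer does not depend on the number of clusters, and it is positive for every nonnegative loss of finite rank. For the Kullback--Leibler divergence on $m\geq3$ classes we then let the number of clusters $k$ grow with the sample size $n$. The law holds for all densities if and only if $k=O\bigl((n/\log n)^{(m-1)/(m+1)}\bigr)$. Away from the boundary of the simplex, $k=o(n)$ is enough for convergence in probability. Finally, a linearly regularised risk obeys the law for all distributions exactly when the cost per cluster is at least of the BIC order $\log n/n$.
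\end{abstract}

\section{Introduction}

Since Pollard \cite{Pol}, consistency of prototype based clustering has usually been proved in two steps. The optimal empirical prototypes are confined to a ball, and a uniform law of large numbers is applied inside it. Nikulin and McLachlan \cite{NM} carried this scheme over to losses of finite rank,
\begin{equation}\label{rank}
\Lc(x,q)=\langle\xi(x),\eta(q)\rangle\geq0,\qquad \xi(x),\eta(q)\in\mathbb R^{m+1}.
\end{equation}
Their aim was to treat the Kullback--Leibler ($KL$) clustering of \cite{DMK} in the simplex $\Pc^m$. They assume that $\xi$ is bounded, that $\eta$ is bounded on balls, that the loss is coercive, and that the balls exhaust the probability. In $\Pc^m$ the last assumption excludes mass on the \emph{margins}, the vectors with a zero coordinate.

We ask whether the ball is needed at all. The difference of the two risks cannot be uniformly small over all codebooks, because the risks are unbounded. Can their ratio be uniformly close to one? This would transfer to the actual risk the guarantee of any approximate or constrained clustering algorithm.

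The closest results known to us are the following. Bachem et al.\ \cite{BLHK} treat all codebooks for the squared Euclidean loss under a fourth moment. Their error is proportional to the risk plus the variance of the data. Telgarsky and Dasgupta \cite{TD} treat codebooks of bounded risk for strongly convex and smooth Bregman divergences, which excludes $KL$ on the whole simplex. Consistency of Bregman clustering under regularity conditions is proved in \cite{Fis,BFL}. In \cite{BFL} the closed convex hull of the support must lie in the interior of the domain. Metric spaces and a data-driven number of clusters are studied in \cite{Jaf}, and the minimax excess risk of Euclidean $k$-means is determined in \cite{Opt}. General ratio limit theorems, such as \cite{GK}, need control of the functions with small mean. Obtaining that control is the main issue here.

Section~\ref{s2} states the problem. Section~\ref{s3} solves it for a fixed number of clusters and removes all four assumptions of \cite{NM}. Section~\ref{s4} finds the exact admissible growth of the number of clusters in $\Pc^m$, where the margins do have an effect. Section~\ref{s5} finds the exact admissible order of the cost term in the regularisation of \cite{NM}.

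\section{Prototypes and Relative Error}\label{s2}

Let $x_1,x_2,\ldots$ be i.i.d.\ with law $\Pb$ on a measurable space $\Xc$, and let $\Pb_n$ be the empirical measure. We write $\Pb f=\int f\,d\Pb$. Let $\Yc$ be a set of prototypes and $\Lc:\Xc\times\Yc\to[0,\infty]$ a loss, measurable in $x$. A \emph{codebook} is a nonempty finite set $\Qc\subset\Yc$. Put
\[
\Lc(x,\Qc)=\min_{q\in\Qc}\Lc(x,q),\qquad
\Re[\Qc]=\Pb\Lc(\cdot,\Qc),\qquad \Re_n[\Qc]=\Pb_n\Lc(\cdot,\Qc).
\]
The infima of these risks over $|\Qc|\leq k$ are denoted by $\Re^{(k)}$ and $\Re_n^{(k)}$. Our target is convergence to zero of
\[
\Ec_n(k)=\sup_{|\Qc|\leq k}\left|\frac{\Re_n[\Qc]}{\Re[\Qc]}-1\right|,
\qquad\text{where } \frac00=\frac\infty\infty=1 .
\]
If $\Ec_n(k)\leq\varepsilon<1$, then $|\Re_n^{(k)}/\Re^{(k)}-1|\leq\varepsilon$. Moreover, for $|\Qc|\leq k$ and $a\geq1$,
\begin{equation}\label{transfer}
\Re_n[\Qc]\leq a\,\Re_n^{(k)}\quad\Longrightarrow\quad
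\Re[\Qc]\leq a\,\frac{1+\varepsilon}{1-\varepsilon}\,\Re^{(k)}.
\end{equation}
The same is true within any subfamily of codebooks.

The positive results are proved in two steps:
\begin{enumerate}
\item[(1)] we bound the loss of an arbitrary codebook pointwise in terms of its own risk (Lemmas~\ref{dom} and \ref{env});
\item[(2)] we apply a uniform law to the normalised losses.
\end{enumerate}
The quantity $\sup_\Qc\Lc(x,\Qc)/\Re[\Qc]$ behind the first step is the \emph{sensitivity} of Langberg and Schulman \cite{LS}. Our bounds on it depend on $\Pb$.

\section{General Theory}\label{s3}

Fix a measurable weight $w:\Xc\to[1,\infty)$ and put $g_\Qc=\Lc(\cdot,\Qc)/w$. In this section we make one structural assumption.

\medskip\noindent\textbf{(A)} There is a countable $\Yc_0\subset\Yc$ such that every $\Lc(\cdot,q)$ is the pointwise limit of a sequence $\Lc(\cdot,q_j)$ with $q_j\in\Yc_0$, and the sets $\{g_q>t\}$, $q\in\Yc_0$, $t>0$, form a Vapnik--Chervonenkis (VC) class.

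\medskip\noindent\textbf{Definition.} An \emph{escaping sequence of order $k$} consists of points $z_j\in\Xc$ and codebooks $\Qc_j$ with $|\Qc_j|\leq k$, $j=1,2,\ldots$, such that
\[
g_{\Qc_j}(z_j)>j\,g_{\Qc_j}(z_i)\qquad\text{for all } i<j.
\]

The next lemma adapts the Ramsey argument used by Wright \cite{Wri} for unions of languages.

\begin{lemma}\label{ramsey}
If there is an escaping sequence of some order, then there is one of order $1$.
\end{lemma}
\pf List $\Qc_j$ as $q_j(1),\ldots,q_j(k)$, with repetitions if necessary. Colour the pair $i<j$ by an index $c$ which minimises $\Lc(z_i,q_j(c))$. By Ramsey's theorem, all pairs from some infinite set have one colour $c$. For $i<j$ in that set,
\[
g_{q_j(c)}(z_j)\geq g_{\Qc_j}(z_j)>j\,g_{\Qc_j}(z_i)=j\,g_{q_j(c)}(z_i).
\]
Renumbering the set only decreases the factor $j$. $\blacksquare$

\begin{lemma}\label{dom}
Suppose that there is no escaping sequence of order $k$. For every $\Pb$ there are an integer $J\geq1$ and a set $S$ with $\Pb(S)=1$ such that, for all $|\Qc|\leq k$ and $t>0$,
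\begin{equation}\label{quant}
\Pb(g_\Qc\geq t)<2^{-J}\quad\Longrightarrow\quad g_\Qc\leq Jt\ \text{ on } S.
\end{equation}
\end{lemma}
\pf Suppose that for every $j$ there are $\Qc_j$, $|\Qc_j|\leq k$, and $t_j>0$ with
\[
\Pb(g_{\Qc_j}>t_j)\leq2^{-j},\qquad \Pb(g_{\Qc_j}>jt_j)>0 .
\]
By the Borel--Cantelli lemma, almost every $z$ satisfies $g_{\Qc_l}(z)\leq t_l$ for all $l\geq l(z)$. Choose such a point $z_j$ with $g_{\Qc_j}(z_j)>jt_j$. Then choose $j_1<j_2<\cdots$ with $j_b\geq l(z_{j_a})$ whenever $a<b$. This subsequence is escaping, a contradiction.

Hence there is $J$ such that $\Pb(g_\Qc>t)\leq2^{-J}$ implies $g_\Qc\leq Jt$ almost everywhere. Obtain $S$ by removing the exceptional null sets for all $\Qc\subset\Yc_0$ and rational $t$.

For a general $\Qc$, take codebooks $\Qc_j\subset\Yc_0$ of size at most $k$ with $g_{\Qc_j}\to g_\Qc$ pointwise. Then $\limsup_j\Pb(g_{\Qc_j}>t)\leq\Pb(g_\Qc\geq t)$. This gives (\ref{quant}) for rational $t$, and approximation from above gives it for all $t$. $\blacksquare$

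\subsection{Relative Strong Law of Large Numbers}

\begin{thm}\label{general}
Under (A), the following are equivalent:
\begin{enumerate}
\item[(a)] there is no escaping sequence of order $1$;
\item[(b)] $\Ec_n(1)\to0$ a.s.\ for every $\Pb$ with $\Pb w<\infty$;
\item[(c)] $\Ec_n(k)\to0$ a.s.\ for every $k$ and every $\Pb$ with $\Pb w<\infty$.
\end{enumerate}
If they hold and $\Pb w^2<\infty$, then $\Ec_n(k)=O(n^{-1/2})$ in probability.
\end{thm}
\pf Assume (a), and take $J,S$ from Lemmas~\ref{ramsey} and \ref{dom}. Almost surely all observations lie in $S$. Let
\[
\Delta_n=\sup\bigl|(\Pb_n-\Pb)(w\mathbf 1_{\{g_\Qc>t\}})\bigr|,
\]
where $\Qc\subset\Yc_0$, $|\Qc|\leq k$, and $t>0$ is rational. The sets involved are $k$-fold intersections from a VC class, so they form a countable VC class. Therefore $\Delta_n\to0$ a.s.\ if $\Pb w<\infty$, and $\Eb\Delta_n=O(n^{-1/2})$ if $\Pb w^2<\infty$ \cite[Theorems 2.4.3, 2.6.7 and 2.14.1]{VW}.

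By monotone convergence the supremum is unchanged if $t$ is real. Integration over $t\in(0,M)$ gives
\begin{equation}\label{layer}
\bigl|(\Pb_n-\Pb)\bigl(w\min(g_\Qc,M)\bigr)\bigr|\leq M\Delta_n ,
\end{equation}
and dominated convergence extends this to all $|\Qc|\leq k$.

Let $\Re[\Qc]<\infty$. Since $w\geq1$, Markov's inequality verifies the premise of (\ref{quant}) for every $t>2^J\Re[\Qc]$. Thus $g_\Qc\leq J2^J\Re[\Qc]$ on $S$, and (\ref{layer}) yields
\[
|\Re_n[\Qc]-\Re[\Qc]|\leq J2^J\Delta_n\,\Re[\Qc].
\]
Let $\Re[\Qc]=\infty$. Then $g_\Qc$ is unbounded on $S$, so $\Pb(g_\Qc\geq M)\geq2^{-J}$ for every $M$. By (\ref{layer}), $\Re_n[\Qc]\geq M(2^{-J}-\Delta_n)$ for every $M$. Altogether $\Ec_n(k)\leq J2^J\Delta_n$ whenever $\Delta_n<2^{-J}$. This proves (c) and the rate.

Clearly (c) implies (b). If (a) fails, pass to a subsequence with $g_{q_j}(z_j)>4^jg_{q_j}(z_i)$ for $i<j$. Let $\Pb=c\sum_j2^{-j}w(z_j)^{-1}\delta_{z_j}$, where $c$ is the normalising constant. Then $\Pb w<\infty$ and $\Re[q_j]\geq c2^{-j}g_{q_j}(z_j)$. If $j$ exceeds every index in the sample, then
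\[
\Re_n[q_j]/\Re[q_j]\leq c^{-1}2^{-j}\,\Pb_nw .
\]
So $\Ec_n(1)\geq1$ for every $n$, and (b) fails. $\blacksquare$

\medskip\noindent\textbf{Remark 1.} For an individual $\Pb$, the law for one prototype does not imply the law for two. Let $\Pb$ charge every point of $\{a,b,1,2,\ldots\}$, and let the losses be the indicators of the sets $\{a,j\}$ and $\{b,j\}$. Their risks are bounded below, so $\Ec_n(1)\to0$. Two prototypes produce the indicator of an unobserved point $j$, so $\Ec_n(2)\geq1$.

\begin{thm}\label{finite}
Let $\Lc(x,q)=\langle\xi(x),\eta(q)\rangle^p$, where $p>0$ and $\xi,\eta$ are as in (\ref{rank}). If $\Pb\|\xi\|^p<\infty$, then $\Ec_n(k)\to0$ a.s.\ for every $k$. The same conclusion holds for $KL$ and every $\Pb$ on $\Pc^m$, with observations and prototypes allowed on the margins.
\end{thm}
\pf Take $w=(1+\|\xi\|)^p$, and choose $\Yc_0$ with $\eta(\Yc_0)$ dense in $\eta(\Yc)$. The sets in (A) are positivity sets of functions from the span of $1+\|\xi\|$ and the coordinates of $\xi$. This space has finite dimension, so (A) holds.

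Given points $z_j$, put $v_j=\xi(z_j)/(1+\|\xi(z_j)\|)$. Some initial vectors $v_1,\ldots,v_N$ span all the others. As $\|v_j\|\leq1$, we can write $v_j=\sum_{i\leq N}a_{ji}v_i$ with $\sum_i|a_{ji}|\leq C$ for all $j$. Since $\langle v_i,\eta(q)\rangle\geq0$,
\begin{equation}\label{span}
g_q(z_j)\leq C^p\max_{i\leq N}g_q(z_i)\qquad\text{for all } j \text{ and } q .
\end{equation}
This excludes an escaping sequence of order $1$.

For $KL$, following \cite{NM}, take $\xi(x)=(\sum_\ell x_\ell\log x_\ell,\,x)$ and $\eta(q)=(1,-\log q)$, with $q$ interior. Here $\xi$ is bounded. The loss of a prototype on a margin is a pointwise limit of losses of rational interior prototypes. So (A) and (\ref{span}) cover these prototypes too. $\blacksquare$

\medskip\noindent\textbf{Remark 2.} Theorem~\ref{finite} covers the Bregman divergence of any convex function $\phi$ in finite dimension, provided $\Pb(|\phi(x)|+\|x\|)<\infty$: take $\xi=(\phi(x),1,x)$. It also covers the $s$-th power of the distance to a point or an affine subspace, provided $\Pb\|x\|^s<\infty$: let $\xi$ list the monomials of degree at most two, and let $p=s/2$.

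\section{The Probabilistic Space}\label{s4}

From now on $\Xc=\Yc=\Pc^m$, $\Lc=KL$ and $d=m-1$. Densities refer to Lebesgue measure on $\Pc^m$. Positive constants $c,C$ may depend on $m$ and $\Pb$, but not on the codebook or on $n$. The balls of \cite{NM} are the convex sets
\[
B(r)=\{q:\ KL(x,q)\leq r\ \text{for all } x\}=\{q:\ \min\nolimits_\ell q_\ell\geq e^{-r}\}.
\]
Pinsker's inequality and the $\chi^2$ bound give
\begin{equation}\label{quad}
KL(x,q)\geq\tfrac12\|x-q\|^2,\qquad\text{and}\qquad KL(x,q)\leq e^r\|x-q\|^2\ \text{ if } q\in B(r).
\end{equation}
A \emph{face} is the set of vectors with a given support. A face $F$ is \emph{charged} if $\Pb(F)>0$. Let $S$ be the union of $F\cap\operatorname{supp}(\Pb|_F)$ over the charged faces, so that $\Pb(S)=1$.

On each face, the loss of a codebook is either bounded or identically infinite. Hence, once all charged faces have been sampled, $\Re[\Qc]=\infty$ implies $\Re_n[\Qc]=\infty$. We therefore consider only codebooks of finite risk.

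\begin{lemma}\label{env}
The following hold uniformly over codebooks of all sizes.
\begin{enumerate}
\item[(1)] $\Lc(\cdot,\Qc)\leq C(1+\Re[\Qc])$ on every charged face.
\item[(2)] For every $\delta>0$ there is $\rho>0$ such that $\Re[\Qc]\leq\rho$ implies $\Lc(\cdot,\Qc)\leq\delta$ on $S$.
\item[(3)] On a compact convex subset $K$ of a charged face, the functions $\sqrt{\Lc(\cdot,\Qc)/(1+\Re[\Qc])}$ have a common Lipschitz constant.
\item[(4)] If $\Pb$ has a density, then $\Re[\Qc]\geq c|\Qc|^{-2/d}$.
\end{enumerate}
\end{lemma}
\pf (1) Take a compact subset $K$ of the face $F$ with $\Pb(K)>0$. Some $x\in K$ and $q\in\Qc$ satisfy $KL(x,q)\leq\Re[\Qc]/\Pb(K)$. Hence $\sum_\ell x_\ell\log(1/q_\ell)\leq\Re[\Qc]/\Pb(K)+\log m$. The nonzero coordinates are bounded below on $K$, so $\log(1/q_\ell)\leq C(1+\Re[\Qc])$ for each of them. This bounds $KL(y,q)$ for all $y\in F$.

(2) Otherwise there are $\Qc_j$ with $\Re[\Qc_j]\to0$ and points $y_j\in S$ with $\Lc(y_j,\Qc_j)>\delta$. We may assume that the $y_j$ lie in one face and converge to some $y$. Since $KL(y,y_j)\to0$, we can fix $x=y_{j_0}$ with $KL(y,x)<\delta$. Every neighbourhood of $x$ has positive mass, so by (\ref{quad}) there are $q_j\in\Qc_j$ with $q_j\to x$. As $y_j$ and $x$ have the same support, $KL(y_j,q_j)\to KL(y,x)<\delta$, a contradiction.

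(3) Discard the prototypes whose loss is infinite on the face. For $x\in K$ put $v_\ell=\log(x_\ell/q_\ell)$, with $\ell$ in the support of $x$. The derivative of $KL(\cdot,q)$ in a direction $h$ along the face is $\langle v,h\rangle$. Also
\[
KL(x,q)\geq\sum_\ell x_\ell(v_\ell-1+e^{-v_\ell})\geq c_K\sum_\ell\min(v_\ell^2,|v_\ell|).
\]
So $\|v\|^2\leq C_K\,KL(x,q)(1+KL(x,q))$. Apply this to a nearest prototype and use (1). Along any unit-speed segment in $K$, the Lipschitz function $f=\Lc(\cdot,\Qc)$ then satisfies $|f'|\leq C_K\sqrt{f\,(1+\Re[\Qc])}$ almost everywhere. The claim follows.

(4) A union of $|\Qc|$ Euclidean balls of radius $a|\Qc|^{-1/d}$ has volume $O(a^d)$. For a small fixed $a$ its probability is at most $1/2$, by absolute continuity. Now use (\ref{quad}). $\blacksquare$

\begin{proposition}\label{upper}
For every $\Pb$ on $\Pc^m$,
\[
\sup_{\Qc}\frac{|\Re_n[\Qc]-\Re[\Qc]|}{\Re[\Qc]+|\Qc|\,n^{-1}\log n}\longrightarrow0\quad a.s.,
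\]
where the supremum is over codebooks of finite risk and of all sizes.
\end{proposition}
\pf By Lemma~\ref{env}, the functions $\Lc(\cdot,\Qc)/(1+\Re[\Qc])$ are uniformly bounded on the charged faces. They are equicontinuous on compact sets of probability arbitrarily close to one. The Arzel\`a--Ascoli theorem and the ordinary strong law give
\begin{equation}\label{coarse}
\sup_\Qc\frac{|\Re_n[\Qc]-\Re[\Qc]|}{1+\Re[\Qc]}\longrightarrow0\quad a.s.
\end{equation}

For small risks we use the relative VC inequalities \cite[Theorem 5.1]{BBL}. Suppose that a countable class of sets has at most $\Pi$ traces on any $2n$ points. Then, outside an event of probability at most $8\Pi e^{-ns^2/4}$, all its members satisfy
\[
\Pb(A)-\Pb_n(A)\leq s\sqrt{\Pb(A)},\qquad \Pb_n(A)-\Pb(A)\leq s\sqrt{\Pb_n(A)} .
\]
In particular $|\Pb_n(A)-\Pb(A)|\leq s\sqrt{\Pb(A)}+s^2$.

Apply this to the sets $\{\Lc(\cdot,\Qc)>t\}$, with $t$ rational and $\Qc$ consisting of at most $k$ rational interior prototypes. They are intersections of $k$ half-spaces in the variable $\xi\in\mathbb R^{m+1}$, so $\Pi\leq(2n+1)^{k(m+2)}$. For $s_k^2=4k(m+4)n^{-1}\log(2n+1)$ the exceptional probabilities are at most $8(2n+1)^{-2k}$, which is summable in $k$ and $n$.

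Fix $0<\delta<1$ and take $\rho$ from Lemma~\ref{env}(2). Integration over $t\in(0,\delta)$ and the Cauchy--Schwarz inequality give
\[
|(\Pb_n-\Pb)f|\leq s_k\sqrt{\delta\,\Pb f}+s_k^2\delta,\qquad f=\min(\Lc(\cdot,\Qc),\delta).
\]
Almost surely this holds for all large $n$ and all $k$. By bounded convergence it extends to every $\Qc$ of size $k$. If $\Re[\Qc]\leq\rho$, the truncation has no effect on $S$, so the quotient in the statement is at most $C\sqrt\delta$. On the codebooks with $\Re[\Qc]>\rho$ it tends to zero uniformly by (\ref{coarse}). Let $\delta\to0$. $\blacksquare$

\subsection{Data Within a Ball}

The next lemma uses a dyadic decomposition, as do bounds for empirical Wasserstein distances \cite{WB}. Here the decomposition is adapted to the function.

\begin{lemma}\label{dyadic}
Let $d\geq2$, $n\geq2$, $0<\varepsilon<1$, and let $\Pb$ be any law on $[0,1)^d$. There is a random variable $W_n\geq0$ with $\Eb W_n\leq C_{\varepsilon,d}\,n^{-2/d}$ such that
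\[
|(\Pb_n-\Pb)g^2|\leq7\varepsilon\,\Pb g^2+W_n
\]
for all $g:[0,1)^d\to[0,1]$ which are $1$-Lipschitz in the maximum norm.
\end{lemma}
\pf Let $s_0$ be the power of two in $(n^{-1/d}/2,\,n^{-1/d}]$. Subdivide the cube dyadically. Stop at a cube $A$ of side $s$ as soon as $s\leq\varepsilon\inf_Ag$ or $s=s_0$. The parent of a final cube was not stopped, so $\sup_Ag\leq2s/\varepsilon+2s\leq4s/\varepsilon$. Thus the final cubes of side $s_0$ contribute at most $16s_0^2/\varepsilon^2$ in total.

On any other final cube, $\sup_Ag^2\leq(1+3\varepsilon)\inf_Ag^2$. Put
$Z_A=n\bigl(|\Pb_n(A)-\Pb(A)|-\varepsilon\Pb(A)\bigr)_+$. Then
\begin{align*}
\Bigl|\int_Ag^2\,d(\Pb_n-\Pb)\Bigr|
&\leq3\varepsilon\int_Ag^2\,d\Pb+|\Pb_n(A)-\Pb(A)|\sup_Ag^2\\
&\leq7\varepsilon\int_Ag^2\,d\Pb+\frac{16s^2Z_A}{\varepsilon^2n}.
\end{align*}
Since $d\geq2$, we have $s^2/n\leq s_0^{2-d}\operatorname{vol}(A)/n\leq2^ds_0^2\operatorname{vol}(A)$. So we may take
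\[
W_n=16\varepsilon^{-2}s_0^2\Bigl(1+2^d\sum_A\operatorname{vol}(A)Z_A\Bigr),
\]
where the sum is over all dyadic cubes.

Let $y=n\Pb(A)$ and $X=n\Pb_n(A)-y$. Then $\Eb Z_A\leq\Eb|X|\leq2y$. For $y\geq1$, also $\Eb Z_A\leq\Eb X^4/(\varepsilon y)^3\leq4/(\varepsilon^3y)$.

Consider the cubes with $2^i\leq y<2^{i+1}$, for one integer $i$. None of them contains two disjoint ones. They therefore form nested chains with disjoint largest members, and their volumes sum to at most $2$. Consequently
$\Eb\sum_A\operatorname{vol}(A)Z_A\leq C\varepsilon^{-3}\sum_{i\in\mathbb Z}2^{-|i|}$. $\blacksquare$

\begin{proposition}\label{ball}
Let $m\geq3$, and let $\Pb$ have a density supported in some $B(r)$. Then $\Ec_n(k_n)\to0$ in probability if and only if $k_n=o(n)$. The necessity holds for every density.
\end{proposition}
\pf Use the first $d$ coordinates. By Lemma~\ref{env}, for a small constant $c$ the function $g=c\sqrt{\Lc(\cdot,\Qc)/(1+\Re[\Qc])}$ is $1$-Lipschitz on $B(r)$, with values in $[0,1]$. It extends to the cube with these properties. Lemma~\ref{dyadic} gives, for all $\Qc$,
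\begin{equation}\label{inball}
|\Re_n[\Qc]-\Re[\Qc]|\leq7\varepsilon\,\Re[\Qc]+C(1+\Re[\Qc])W_n .
\end{equation}
By Lemma~\ref{env}(4), $\Ec_n(k)\leq7\varepsilon+Ck^{2/d}W_n$. The last term has mean at most $C_\varepsilon(k/n)^{2/d}$, which proves sufficiency.

Conversely, let $k_n\geq an$ infinitely often, where $0<a<1$. Let $\Qc$ consist of the first $\lceil an\rceil$ observations. Then $0<\Re[\Qc]<\infty$ a.s. Given $\Qc$, the mean of $\Re_n[\Qc]/\Re[\Qc]$ is at most $1-a$. By Markov's inequality, $\Ec_n(k_n)\geq a/2$ with probability at least $a/2$. $\blacksquare$

\medskip\noindent\textbf{Remark 3.} The same proof gives the threshold $k_n=o(n)$ for Euclidean $k$-means with any compactly supported density in dimension at least two.

\subsection{Data Near the Margins}

Arbitrarily close to the vertex $\mathbf e=(0,\ldots,0,1)$, a single prototype can serve any interval in a long list of points while staying far from the rest of the list. The triangle inequality forbids this in Euclidean space.

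\begin{lemma}\label{gadget}
Let $m\geq3$, $n\geq2$, and let $U$ be an open neighbourhood of $\mathbf e$ in $\Pc^m$. There are disjoint closed Euclidean balls $G_1,\ldots,G_n\subset U$ in the interior of $\Pc^m$, an open neighbourhood $U'\subset U$ of $\mathbf e$, and a prototype $q_I$ for each nonempty integer interval $I\subset[1,n]$, such that
\[
KL(\cdot,q_I)<n^{-2}\ \text{ on } U'\cup\bigcup_{i\in I}G_i,\qquad
KL(\cdot,q_I)>1\ \text{ on } \bigcup_{i\notin I}G_i .
\]
\end{lemma}
\pf For small $\tau>0$ and $I=[a,b]$ put
\begin{align*}
z_i&=\bigl(\tau^{2i},\ \tau^{2(n+1-i)},\ \tau,\ldots,\tau,\ *\bigr),\\
q_I&=\bigl(\exp(-\tau^{1-2a}),\ \exp(-\tau^{1-2(n+1-b)}),\ \tau,\ldots,\tau,\ *\bigr).
\end{align*}
There are $m-3$ entries $\tau$, and the last entry makes the sum one. As $\tau\to0$, we have $z_i\to\mathbf e$, $KL(\mathbf e,q_I)\to0$, and
\[
KL(z_i,q_I)=\tau^{2(i-a)+1}+\tau^{2(b-i)+1}+o(1).
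\]
This tends to $0$ for $i\in I$ and to $\infty$ for $i\notin I$. Fix a small $\tau$. The finitely many functions $KL(\cdot,q_I)$ are continuous, so small balls around the $z_i$ and a small $U'$ have the required properties. $\blacksquare$

\medskip Define
\[
\kappa_n=\bigl\lceil(n/\log n)^{d/(d+2)}\bigr\rceil=\bigl\lceil(n/\log n)^{(m-1)/(m+1)}\bigr\rceil .
\]

\begin{proposition}\label{lower}
Let $m\geq3$. Suppose that $k_n/\kappa_n\to\infty$ and $k_n/n\to0$ along an infinite set $N$ of integers. Then there are a law $\Pb$ with a density, an increasing sequence $n_j\in N$, and codebooks $\Qc^j$ of size at most $k_{n_j}$ built from the first $n_j$ observations, such that almost surely, with $n=n_j$ and $k=k_{n_j}$,
\begin{equation}\label{three}
\frac{\Re_n[\Qc^j]}{\Re_n^{(k)}}\to1,\qquad
\frac{\Re[\Qc^j]}{\Re^{(k)}}\to\infty,\qquad
\frac{\Re[\Qc^j]}{\Re_n[\Qc^j]}\to\infty .
\end{equation}
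\end{proposition}
\pf \emph{The law.} We construct $\Pb=\sum_{j\geq1}2^{-j}\mu_j$ by induction. Let $\mu_1$ be uniform on a closed Euclidean ball in the interior, and let $U_1=\Pc^m$.

At stage $j\geq2$ choose $r$ such that $B(r)$ supports $\mu_1,\ldots,\mu_{j-1}$, and put $\delta=e^{-r}/2$. For $q\in B(r)$ we have $KL(\mathbf e,q)\geq1-q_m\geq2\delta$. By uniform continuity there is an open neighbourhood $U\subset U_{j-1}$ of $\mathbf e$ with
\begin{equation}\label{far}
KL(x,q)\geq\delta\qquad\text{for } x\in U,\ q\in B(r).
\end{equation}
Take a large $n=n_j\in N$, to be specified, and apply Lemma~\ref{gadget}. Let $\mu_j$ spread mass $1/n$ uniformly over each $G_i$, and put $U_j=U'$. All later components will lie in $U_j$.

Write $k=k_n$ and $\kappa=\kappa_n$. The constants $c_j,C_j$ below depend on the earlier stages, but not on $n$ or on the later stages.

\emph{The optimal risks.} Take $q_{[1,n]}$ together with a net of $k-1$ points in $B(r)$ of radius $O(k^{-1/d})$. By (\ref{quad}), and since $n^{-2}\leq k^{-2/d}/n$,
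\begin{equation}\label{opt}
\max\bigl(\Re^{(k)},\Re_n^{(k)}\bigr)\leq C_jk^{-2/d}.
\end{equation}
Let $D(l)$ be $1/n$ times the least total loss, with $l$ prototypes, of the observations lying in $B(r)$. Optimal prototypes are cluster means \cite{DMK}, so they lie in $B(r)$.

With probability tending to one as $n\to\infty$ in $N$, at least $n/4$ observations come from $\mu_1$. Given their number, they are an i.i.d.\ sample from $\mu_1$. Apply (\ref{inball}) and Lemma~\ref{env}(4) to $\mu_1$. As $k/n\to0$, with probability tending to one
\begin{equation}\label{low}
ck^{-2/d}\leq D(k)\leq\Re_n^{(k)}.
\end{equation}

We also need a merging bound of the kind used in \cite{KT}. In an optimal partition into $l\geq4$ nonempty clusters, at least $l/2$ clusters have at most $2n/l$ points. Two of these have means $q,q'$ at distance $O(l^{-1/d})$. Assigning the first cluster to $q'$ increases the normalised cost by at most $(2/l)KL(q,q')$. Thus, by (\ref{quad}),
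\begin{equation}\label{merge}
D(l-1)-D(l)\leq C_j\,l^{-1-2/d}.
\end{equation}
If fewer than $l$ clusters are used, (\ref{merge}) is trivial.

\emph{Empty blocks.} Let $h=\lfloor(\log n)/(2d+4)\rfloor$. Form $\lfloor n/h\rfloor$ disjoint blocks of $h$ consecutive indices in $[1,n]$. Call a block empty if its balls $G_i$ contain no observation. This has probability
\[
(1-2^{-j}h/n)^n\geq e^{-2h}\geq n^{-1/(d+2)}.
\]
So the expected number of empty blocks is at least of order $n^{(d+1)/(d+2)}/\log n$, which is of larger order than $\kappa$. The events are pairwise negatively correlated, because $(1-2a)^n\leq(1-a)^{2n}$ for $0\leq a\leq1/2$. Hence the variance is at most the mean. By Chebyshev's inequality, there are at least $\kappa$ empty blocks with probability tending to one.

\emph{The codebook.} Delete the first $\kappa$ empty blocks from $[1,n]$. Since $\kappa h<n$, the remaining indices form at least one and at most $\kappa+1$ intervals $I$. Let $\Qc^j$ consist of the corresponding $q_I$ and of a codebook in $B(r)$ attaining $D(k-\kappa-1)$. If there are too few empty blocks, choose $\Qc^j$ arbitrarily.

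Every observation outside $B(r)$ has loss below $n^{-2}$. By (\ref{merge}) and (\ref{low}),
\[
\Re_n[\Qc^j]\leq D(k)+C_j\frac{\kappa}{k}\,k^{-2/d}+n^{-2}
\leq\Bigl(1+C_j'\Bigl(\frac\kappa k+\frac1n\Bigr)\Bigr)\Re_n^{(k)}.
\]
On the deleted balls every prototype has loss at least $\delta$, by Lemma~\ref{gadget} and (\ref{far}). Therefore
\[
\Re[\Qc^j]\geq\delta\,2^{-j}\kappa h/n\geq c_j\,\kappa^{-2/d}.
\]
Compare these bounds with (\ref{opt}), and recall that $k/\kappa\to\infty$. We can choose $n_j$, larger than its predecessors, so that with probability at least $1-2^{-j}$ the first ratio in (\ref{three}) lies in $[1,1+1/j]$ and the other two exceed $j$. The Borel--Cantelli lemma completes the proof. $\blacksquare$

\begin{thm}\label{growth}
Let $m\geq3$ and $k_n=o(n)$. The following are equivalent:
\begin{enumerate}
\item[(a)] $k_n=O\bigl((n/\log n)^{(m-1)/(m+1)}\bigr)$;
\item[(b)] $\Ec_n(k_n)\to0$ a.s.\ for every $\Pb$ with a density;
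\item[(c)] for every $\Pb$ with a density and all sample-based codebooks $\Qc_n$ with $|\Qc_n|\leq k_n$, if $\Re_n[\Qc_n]/\Re_n^{(k_n)}\to1$ a.s., then $\Re[\Qc_n]/\Re^{(k_n)}\to1$ a.s.
\end{enumerate}
The equivalence of (a) and (b) holds without the assumption $k_n=o(n)$.
\end{thm}
\pf Under (a), Lemma~\ref{env}(4) gives $|\Qc|n^{-1}\log n\leq C|\Qc|^{-2/d}\leq C'\Re[\Qc]$ for $|\Qc|\leq k_n$. So Proposition~\ref{upper} yields (b). By (\ref{transfer}), (b) implies (c).

If (a) fails, apply Proposition~\ref{lower}. Take $\Qc_n=\Qc^j$ for $n=n_j$, and an empirical optimum for all other $n$. This violates (c). The last assertion follows because (a) and, by Proposition~\ref{ball}, (b) each force $k_n=o(n)$. $\blacksquare$

\medskip\noindent\textbf{Remark 4.} The law in Proposition~\ref{lower} gives no mass to the margins, so it satisfies the assumption of \cite{NM}. For three classes, mass near the margins lowers the admissible number of clusters from $o(n)$ to $O(\sqrt{n/\log n})$.

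\section{Regularization}\label{s5}

In \cite{NM} the number of clusters is chosen by minimising $\Re_n[\Qc]+\lambda|\Qc|$ with $\lambda=\alpha\beta/2$, where $\alpha$ and $\beta$ are thresholds for the size and separation of clusters. The authors note a resemblance to Akaike's criterion (AIC), which corresponds to $\lambda$ of order $1/n$. The Bayesian criterion (BIC) corresponds to the order $\log n/n$. We determine how small $\lambda=\lambda_n>0$ may be if the empirical criterion is to approximate the actual one uniformly. Put
\[
\Gamma_n=\sup_\Qc\left|\frac{\Re_n[\Qc]+\lambda_n|\Qc|}{\Re[\Qc]+\lambda_n|\Qc|}-1\right|,
\]
where $\Qc$ ranges over codebooks of all sizes.

\begin{thm}\label{bic}
Let $m\geq3$. Then $\Gamma_n\to0$ a.s.\ for every $\Pb$ on $\Pc^m$ if and only if
\begin{equation}\label{biccond}
\liminf_{n\to\infty}\frac{n\lambda_n}{\log n}>0 .
\end{equation}
If (\ref{biccond}) fails, there is a density for which even convergence in probability fails. For a density supported in a ball $B(r)$, the weaker condition $\lambda_nn^{(m+1)/(m-1)}\to\infty$ gives $\Gamma_n\to0$ in probability.
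\end{thm}
\pf Sufficiency of (\ref{biccond}) is immediate from Proposition~\ref{upper}.

Suppose that $n\lambda_n/\log n\to0$ along an infinite set $N$. Then $\lambda_n\kappa_n^{1+2/d}\to0$ along $N$. Choose $k_n$ such that $k_n/\kappa_n\to\infty$, $k_n/n\to0$ and eventually $\lambda_nk_n^{1+2/d}\leq1$ along $N$. Apply Proposition~\ref{lower}. For $n=n_j$ and large $j$, Lemma~\ref{env}(4) gives $\lambda_n|\Qc^j|\leq k_n^{-2/d}\leq C\Re^{(k_n)}$. By (\ref{three}),
\[
\Re_n[\Qc^j]+\lambda_n|\Qc^j|=o(\Re[\Qc^j])\quad a.s.
\]
Hence $\liminf_j\Gamma_{n_j}\geq1$ a.s.

For the last assertion, Lemma~\ref{env}(4) gives
\[
\Re[\Qc]+\lambda_n|\Qc|\geq c|\Qc|^{-2/d}+\lambda_n|\Qc|\geq c'\lambda_n^{2/(d+2)} .
\]
By (\ref{inball}), $\Gamma_n\leq7\varepsilon+CW_n(1+\lambda_n^{-2/(d+2)})$. The mean of the last term tends to zero when $\lambda_nn^{(d+2)/d}\to\infty$. $\blacksquare$

\medskip\noindent\textbf{Remark 5.} Under (\ref{biccond}), for every $\Pb$, any codebook within a factor $1+o(1)$ of the minimal regularised empirical risk is a.s.\ within a factor $1+o(1)$ of the minimal regularised actual risk. Any positive constant in front of $\log n/n$ will do. The AIC order gives uniform approximation for densities within a ball, but not for all densities.

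\section{Concluding Remarks}

For a fixed number of clusters, nonnegativity, finite rank and integrability already give a uniform relative law, and no assumption on the margins is needed. The margins matter when the number of clusters grows. There they produce the exponent $(m-1)/(m+1)$ and the logarithm in the cost term.

Two cases are not settled here. Lemma~\ref{gadget} needs two small coordinates, so we have not found the sharp thresholds for $m=2$, although Proposition~\ref{upper} applies there. Also, the codebooks of Proposition~\ref{lower} minimise the empirical risk only up to a factor $1+o(1)$. Exact minimisers, whose prototypes are cluster means, may remain consistent beyond the threshold of Theorem~\ref{growth}.

\end{document}
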